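\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A short proof of the graph formula for the limiting variance of irreversible Langevin samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
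Add to a Langevin sampler an irreversible drift tangent to the level sets of the potential, and let its strength grow. Rey-Bellet and Spiliopoulos proved that the asymptotic variance of an observable then tends to that of a diffusion on the graph of level sets. Their proof rests on the averaging theorem of Freidlin and Weber. We give a direct proof that assumes no averaging result. An energy bound produces a weak limit of the resolvents, and one integration by parts shows that this limit satisfies the gluing conditions on the graph. Saddle points are handled by the connectedness of a punctured neighborhood. The argument works in every dimension $d\geq2$, with or without regularizing noise, and for all square integrable observables.
\end{abstract}

\maketitle

\section{Introduction}

A basic task in Monte Carlo simulation is to compute the mean $\bar f=\int_E f\,d\pi$ of an observable $f$ under a Gibbs measure
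\[
\pi(dx)=Z^{-1}e^{-U(x)/\beta}dx
\]
whose normalization $Z$ is unknown. One runs a Markov process $X_t$ that preserves $\pi$ and estimates $\bar f$ by $t^{-1}\int_0^t f(X_s)ds$. For large $t$, the error is governed by the asymptotic variance of this average. If a vector field $C$ satisfies $\dv C=0$ and $C\cdot\nabla U=0$, then every member of the family
\begin{equation}\label{Eq:SDE}
dX^\epsilon_t=\Big[-\nabla U(X^\epsilon_t)+\frac1\epsilon C(X^\epsilon_t)\Big]dt+\sqrt{2\beta}\,dW_t
\end{equation}
preserves $\pi$. The added drift can only improve the spectral gap \cite{HHS} and the asymptotic variance \cite{RS1,HNW}, so one wants to know how much is gained as $\epsilon\downarrow0$.

Rey-Bellet and Spiliopoulos answered this in the main theorem of \cite{RS}, Theorem 2.3 there. The limit is the asymptotic variance of a one-dimensional diffusion $Y$ on the graph $\Gamma$ whose points are the connected components of the level sets of $U$. Their proof starts from the convergence in path space of the projected process to $Y$, due to Freidlin and Wentzell \cite{FW94} and Freidlin and Weber \cite{FWeber}. It also uses correctors on the level sets, exit time estimates near the critical levels, and mixing of both $X^\epsilon$ and $Y$.

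Parts of this picture can be reached in other ways. Hwang, Normand and Wu \cite{HNW} and Duncan, Leli\`evre and Pavliotis \cite{DLP} use the spectral theorem to express the limiting variance for \eqref{Eq:SDE} through an orthogonal projection; this does not yet identify the graph diffusion. Ishii and Souganidis \cite{IS} treat planar Hamiltonian averaging by PDE methods. Barret and von Renesse \cite{BvR} approach averaging through Mosco convergence of non-symmetric Dirichlet forms. Barret and Raimond \cite{BR} corrected and extended that approach. It requires the limiting form to be regular, which they establish for planar Hamiltonian flows by a separate study of weighted Sobolev spaces on graphs.

The purpose of this note is to prove the full theorem of \cite{RS} by elementary means. We take a weak limit of the resolvents of $X^\epsilon$ and check by hand that it belongs to the domain of the generator of $Y$. Dynkin's formula then identifies it with the resolvent of $Y$. We need no tightness, correctors, exit times, spectral theory or regularity of a Dirichlet form, and the decay of correlations of $Y$ is a consequence of the proof. Convergence in path space is neither used nor reproved.

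Two of the ideas are borrowed. The weak compactness argument of Lemma \ref{L:Weak} is standard for large incompressible drifts; see Berestycki, Hamel and Nadirashvili \cite{BHN}, and \cite{SW} for a recent use. Reading off gluing conditions from the coarea formula and an integration by parts is done in \cite{BvR,BR}. What we add is a short treatment of the vertices, valid in all dimensions, which lets these two ideas be joined directly.

Section \ref{S:Main} states the results. Section \ref{S:Averaging} describes the graph diffusion and proves convergence of the resolvents. Section \ref{S:Variance} deduces the limit of the variance.

\section{Statement of the problem and main results}\label{S:Main}

Let $E$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\geq2$, and let $\beta>0$. As in \cite{RS}, the fast motion may include a noise of strength $\kappa\geq0$ and covariance $\Sigma=\sigma\sigma^T$ acting along the level sets. Thus $X^\epsilon$ is the diffusion with generator
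\[
\cL_\epsilon=\cL_0+\frac1\epsilon\Big[C\cdot\nabla+\frac\kappa2\dv(\Sigma\nabla\,\cdot\,)\Big],
\qquad \cL_0=\beta\Delta-\nabla U\cdot\nabla .
\]
This is the process (3.3) of \cite{RS}, whose variance is studied in Section 4 of that paper. For $\kappa=0$ it is \eqref{Eq:SDE}. Write $P^\epsilon_t$ for its semigroup and $R^\epsilon_\lambda=\int_0^\infty e^{-\lambda t}P_t^\epsilon\,dt$ for its resolvent. If $f\in L^2(\pi)$ and $\bar f=0$, the asymptotic variance is
\[
\sigma_f^2(\epsilon)=2\int_0^\infty\EE_\pi\big[f(X^\epsilon_0)f(X^\epsilon_t)\big]dt .
\]

Let $Q:E\to\Gamma$ send a point to the component of its level set, and put $\mu=\pi\circ Q^{-1}$. Let $\widehat f$ be the average of $f$ over these components, given by \eqref{Eq:Average}. Let $Y$ be the diffusion on $\Gamma$ of Definition \ref{D:Y}, with resolvent $G_\lambda h(y)=\int_0^\infty e^{-\lambda t}\EE_y h(Y_t)\,dt$. The following weak form of averaging is all that we need.

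\begin{theorem}\label{T:Resolvent}
Assume Conditions \ref{C:Smooth} and \ref{C:Fast}. Then $\mu$ is invariant for $Y$, and for all $\lambda>0$ and $f\in L^2(\pi)$,
\[
R^\epsilon_\lambda f\longrightarrow (G_\lambda\widehat f\,)\circ Q\quad\text{weakly in }H^1(E)\text{ as }\epsilon\downarrow0 .
\]
\end{theorem}

From it we obtain the theorem of Rey-Bellet and Spiliopoulos.

\begin{theorem}\label{T:Variance}
Assume Conditions \ref{C:Smooth} and \ref{C:Fast}, and let $f\in L^2(\pi)$ with $\bar f=0$. Then $\sigma_f^2(0)=\lim_{\epsilon\downarrow0}\sigma^2_f(\epsilon)$ exists, and
\begin{equation}\label{Eq:Main}
\sigma_f^2(0)=2\int_0^\infty\EE_\mu\big[\widehat f(Y_0)\widehat f(Y_t)\big]dt
=\lim_{t\to\infty}t\operatorname{Var}_\mu\Big(\frac1t\int_0^t\widehat f(Y_s)ds\Big).
\end{equation}
The integral converges absolutely.
\end{theorem}

This contains \cite[Theorem 2.3]{RS}, where $f\in\cC^{2+\alpha}(E)$. We check in Section \ref{S:Averaging} that the hypotheses made there imply ours.

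\begin{remark}\label{R:HNW}
Remark 2.4 of \cite{RS} asks how to pass between \eqref{Eq:Main} and the projection formula of \cite{HNW}. Both give the value of one variational problem over the first integrals of the fast motion, as shown at the end of Section \ref{S:Variance}.
\end{remark}

\section{The averaging problem}\label{S:Averaging}

We first fix the hypotheses and the objects that appear in the theorems.

\begin{condition}\label{C:Smooth}
For some $\alpha>0$, $U\in\cC^{2+\alpha}(E)$ and $C\in\cC^{1+\alpha}(E)$. The critical points of $U$ are non-degenerate, and $\dv C=C\cdot\nabla U=0$.
\end{condition}

The quotient $\Gamma$ is then a finite connected graph, the Reeb graph of $U$. Its vertices $O_j$ are the components that contain a critical point. A local extremum gives an \emph{exterior} vertex, which has one edge. The other vertices are \emph{interior}. They have at least two edges, since $U$ takes both larger and smaller values near a saddle.

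Each open edge $I_i$ is parametrized by the value $z$ of $U$, and primes denote derivatives in $z$. The point $(z,i)$ corresponds to a compact connected hypersurface $d_i(z)$, with surface measure $\ell$. The set $E_i=Q^{-1}(I_i)$ is open and connected. Put
\begin{equation}\label{Eq:Average}
T_i(z)=\oint_{d_i(z)}\frac{d\ell}{|\nabla U|},\qquad
d\mu_{z,i}=\frac{d\ell}{T_i(z)|\nabla U|},\qquad
\widehat f(z,i)=\oint_{d_i(z)}f\,d\mu_{z,i}.
\end{equation}
Level sets have volume zero, so the coarea formula reads
\begin{equation}\label{Eq:Coarea}
\int_E f\,d\pi=\sum_i\int_{I_i}\widehat f(z,i)\,p_i(z)\,dz,\qquad p_i(z)=Z^{-1}e^{-z/\beta}T_i(z).
\end{equation}
In particular $\mu$ has density $p_i$ on $I_i$ and no mass at the vertices, and $\widehat f\circ Q=\EE_\pi[f\mid Q]$. By Liouville's theorem, the flow of $C$ preserves $\pi$ and each $\mu_{z,i}$.

\begin{condition}\label{C:Fast}
One of the following holds.
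\begin{enumerate}
\item[(a)] $\kappa=0$, and $\mu_{z,i}$ is ergodic for the flow of $C$ for $\mu$-almost every $(z,i)$.
\item[(b)] $\kappa>0$, $\Sigma$ is smooth, symmetric and non-negative, and $\ker\Sigma=\R\nabla U$ wherever $\nabla U\neq0$.
\end{enumerate}
\end{condition}

Both conditions follow from Conditions 3.1--3.3 of \cite{RS}. The first is part of their Condition 3.2. If $\kappa>0$, their Condition 3.3(1)--(3) gives (b). If $\kappa=0$ and $d>2$, they assume unique ergodicity on $d_i(z)$, which gives (a). If $\kappa=0$ and $d=2$, their Condition 3.2(6) makes each $d_i(z)$ a single periodic orbit, which again gives (a).

Write $I_k\sim O_j$ when $O_j$ is an end of $I_k$, and in that case let $\gamma_{jk}=\overline{E_k}\cap Q^{-1}(O_j)$. This set is nonempty by compactness. Define
\[
\widehat A_i(z)=2\beta\oint_{d_i(z)}|\nabla U|\,d\ell,\qquad
b_{jk}=2\beta\oint_{\gamma_{jk}}|\nabla U|\,d\ell,\qquad
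\cL^Yg=\widehat{\cL_0U}\,g'+\frac{\widehat A_i}{2T_i}\,g''\quad\text{on }I_i .
\]

\begin{definition}[{\cite[Definition 3.4]{RS}}]\label{D:Y}
Let $\cD$ consist of the functions $g\in\cC(\Gamma)$ that are $\cC^2$ on each edge, for which $\cL^Yg$ extends continuously to $\Gamma$, and which satisfy
\begin{equation}\label{Eq:Gluing}
\sum_{k:\,I_k\sim O_j}\pm\, b_{jk}D_kg(O_j)=0\quad\text{at each interior vertex }O_j .
\end{equation}
Here $D_kg(O_j)$ is the limit of $g'$ along $I_k$, and the sign is $+$ when $O_j$ is the upper end of $I_k$ and $-$ otherwise. Then $Y$ is the continuous Markov process on $\Gamma$ with generator $(\cL^Y,\cD)$.
\end{definition}

Such processes are constructed in \cite{FW93}. The only property of $Y$ that we use is Dynkin's formula, $\EE_yg(Y_t)=g(y)+\int_0^t\EE_y\cL^Yg(Y_s)ds$, which holds by the definition of a generator. Its Laplace transform is
\begin{equation}\label{Eq:Dynkin}
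G_\lambda(\lambda g-\cL^Yg)=g,\qquad g\in\cD .
\end{equation}

To put $\cL^Y$ in divergence form, set
\[
a_i(z)=(2Z)^{-1}e^{-z/\beta}\widehat A_i(z)=\beta\,p_i(z)\,\widehat{|\nabla U|^2}(z,i)>0 .
\]
This is the flux through $d_i(z)$ of the field $\beta Z^{-1}e^{-U/\beta}\nabla U$, whose divergence is $Z^{-1}e^{-U/\beta}\cL_0U$. The divergence theorem between two levels, together with \eqref{Eq:Coarea}, shows that $a_i\in\cC^1(I_i)$ and
\begin{equation}\label{Eq:DivForm}
a_i'=p_i\,\widehat{\cL_0U},\qquad\text{so that}\qquad \cL^Yg=\frac{(a_ig')'}{p_i}.
\end{equation}

We work in the following local coordinates. A \emph{box} at a regular point $x$ of $U$ is a $\cC^2$ chart $(U,w)$ from a neighborhood of $x$ onto $J\times B$. Here $B\subset\R^{d-1}$ is an open ball, and $J$ is an open interval containing no critical value except possibly $U(x)$. Boxes exist by the inverse function theorem. Each slice $\{z\}\times B$ is connected, so $Q$ is constant on it.

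If $Q(x)=O_j$, the two half boxes $\{U>U(x)\}$ and $\{U<U(x)\}$ are connected, so each lies over a single edge at $O_j$. We call two edges \emph{adjacent} at $O_j$ if they arise in this way from some box. If $I_k$ is one of the two, the central slice lies in $\gamma_{jk}$. For every other edge $I_k$, the box misses $\overline{E_k}$.

\begin{lemma}\label{L:Vertex}
\begin{enumerate}
\item[(i)] At an interior vertex $O_j$, any two edges are joined by a chain of adjacent edges, and all the $b_{jk}$ are positive.
\item[(ii)] At any vertex $O_j$, the limit of $\widehat A_k$ along $I_k\sim O_j$ is finite and equals $b_{jk}$. It is $0$ if $O_j$ is exterior.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $Q^{-1}(O_j)\cup\bigcup_{I_k\sim O_j}E_k$ is open and connected. Remove its finitely many critical points. Since $d\geq2$, the remaining set $N$ is still connected. It is covered by the finitely many nonempty, relatively closed sets $\overline{E_k}\cap N$, $I_k\sim O_j$, and two of these meet only if their edges are adjacent. This gives the chains. There are at least two edges, so each $I_k$ is adjacent to another one. Hence $\gamma_{jk}$ contains a slice, and $b_{jk}>0$.

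(ii) Take a smooth cutoff $0\leq\chi_r\leq1$ that equals $1$ within distance $r$ of the critical points, vanishes beyond distance $2r$, and has $|\nabla\chi_r|=O(1/r)$. On its support $|\nabla U|=O(r)$. Hence, uniformly over regular values $z$,
\[
0\leq\oint_{d_k(z)}\chi_r|\nabla U|\,d\ell\leq\oint_{\{U=z\}}\chi_r|\nabla U|\,d\ell=\int_{\{U<z\}}\dv(\chi_r\nabla U)\,dx=O(r^d).
\]
Cover $\gamma_{jk}\cap\operatorname{supp}(1-\chi_r)$ by finitely many boxes. In each of them $d_k(z)$ is a slice tending to the central one, so by a partition of unity the integral of $(1-\chi_r)|\nabla U|$ over $d_k(z)$ tends to its integral over $\gamma_{jk}$. Now let $r\to0$. At an exterior vertex $\gamma_{jk}$ is a point, so $b_{jk}=0$.
\end{proof}

We turn to the process $X^\epsilon$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and define on $H^1=H^1(E)$ the bounded forms
\[
\cE(u,v)=\beta\langle\nabla u,\nabla v\rangle,\qquad
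\cB(u,v)=\frac\kappa2\langle\nabla u,\Sigma\nabla v\rangle+\langle u,C\cdot\nabla v\rangle .
\]
The last term is antisymmetric because $\dv(Ce^{-U/\beta})=0$, so $\cB(u,u)\geq0$. For fixed $\epsilon$, the operator $\cL_\epsilon$ is uniformly elliptic with $\cC^1$ coefficients. By standard elliptic theory \cite[Chapters 6 and 8]{GT} and It\^o's formula, $P^\epsilon_t$ is the strongly continuous semigroup on $L^2(\pi)$ generated by $\cL_\epsilon$ with domain $H^2(E)$. Since $\kappa\Sigma\nabla U=0$, integration by parts gives
\begin{equation}\label{Eq:Form}
-\langle\cL_\epsilon u,v\rangle=\cE(u,v)+\epsilon^{-1}\cB(u,v),\qquad u\in H^2(E),\ v\in H^1 .
\end{equation}
The first integrals of the fast motion form the closed subspace
\[
\cK=\{v\in H^1:\ C\cdot\nabla v=0,\ \kappa\Sigma\nabla v=0\}.
\]

\begin{lemma}\label{L:Weak}
Let $\lambda>0$ and $f\in L^2(\pi)$. As $\epsilon\downarrow0$, $R^\epsilon_\lambda f$ converges weakly in $H^1$ to the unique $u\in\cK$ such that
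\begin{equation}\label{Eq:Limit}
\lambda\langle u,v\rangle+\cE(u,v)=\langle f,v\rangle\quad\text{for all }v\in\cK .
\end{equation}
Writing $u=R_\lambda f$, we have $\|R_\lambda f\|\leq\|f\|/\lambda$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Form}, the function $u_\epsilon=R^\epsilon_\lambda f$ satisfies
\[
\lambda\langle u_\epsilon,v\rangle+\cE(u_\epsilon,v)+\epsilon^{-1}\cB(u_\epsilon,v)=\langle f,v\rangle,\qquad v\in H^1 .
\]
Taking $v=u_\epsilon$ gives $\|u_\epsilon\|\leq\|f\|/\lambda$ and $\cE(u_\epsilon,u_\epsilon)\leq\|f\|^2/\lambda$. Let $u$ be a weak limit in $H^1$ along a sequence $\epsilon\to0$. Multiplying the equation by $\epsilon$ and passing to the limit gives $\cB(u,v)=0$ for all $v\in H^1$. The choice $v=u$ yields $\kappa\Sigma\nabla u=0$, and general $v$ then yields $C\cdot\nabla u=0$. So $u\in\cK$.

For $v\in\cK$ the term $\cB(u_\epsilon,v)$ vanishes, and \eqref{Eq:Limit} follows. Testing with the difference of two solutions shows that the solution is unique. Hence the whole family converges.
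\end{proof}

\begin{lemma}\label{L:Kernel}
Every $v\in\cK$ equals $g\circ Q$ almost everywhere, where $g$ is locally $H^1$ on each edge and is continuous at the interior vertices.
\end{lemma}

\begin{proof}
We claim that in each box $v=\varphi(U)$ a.e., for some function $\varphi$. In case (b) of Condition \ref{C:Fast}, $\nabla v$ is parallel to $\nabla U$. Thus $\partial_wv=0$, and the claim holds.

In case (a), let $\theta_t$ be the flow of $C$. It preserves $\pi$, so the identity $v\circ\theta_t-v=\int_0^t(C\cdot\nabla v)\circ\theta_s\,ds$ extends from smooth functions to $H^1$ by density. For $v\in\cK$ it gives $v=n^{-1}\int_0^nv\circ\theta_t\,dt$ a.e., for every $n\geq1$. By \eqref{Eq:Coarea} and Birkhoff's theorem on almost every $d_i(z)$, the right side tends a.e.\ to $\widehat v\circ Q$. This function is constant on slices, which proves the claim.

Since $v\in H^1$, Fubini's theorem gives $\varphi\in H^1_{\rm loc}(J)$, so we may take $\varphi$ continuous. The resulting continuous versions of $v$ agree where boxes overlap. They define a function that is locally constant, hence constant, on each $d_i(z)$. Call its value $g(z,i)$. In a box at a point over $O_j$, the function $g$ has the same finite limit $\varphi(U(O_j))$ along the two adjacent edges. By Lemma \ref{L:Vertex}(i), it has one common limit along all edges at $O_j$.
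\end{proof}

Let $\cT$ be the space of functions on $\Gamma$ that are smooth on each edge and constant near each vertex. It is dense in $\cC(\Gamma)$, and therefore in $L^2(\mu)$. If $\psi\in\cT$, then $\psi\circ Q$ is locally a smooth function of $U$, so $\psi\circ Q\in\cK$.

\begin{lemma}\label{L:Identify}
For $h\in\cT$ and $\lambda>0$, we have $R_\lambda(h\circ Q)=(G_\lambda h)\circ Q$.
\end{lemma}

\begin{proof}
Write $R_\lambda(h\circ Q)=g\circ Q$ as in Lemma \ref{L:Kernel}. The bound $|\lambda R^\epsilon_\lambda(h\circ Q)|\leq\|h\|_\infty$ passes to weak limits, so $|\lambda g|\leq\|h\|_\infty$. For $v=\psi\circ Q$ with $\psi\in\cT$, formula \eqref{Eq:Coarea} turns \eqref{Eq:Limit} into
\begin{equation}\label{Eq:GraphWeak}
\sum_i\int_{I_i}a_ig'\psi'\,dz=\sum_i\int_{I_i}(h-\lambda g)\psi\,p_i\,dz .
\end{equation}
Taking $\psi$ supported inside one edge, we get
\begin{equation}\label{Eq:ODE}
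(a_ig')'=p_i(\lambda g-h)\quad\text{on }I_i
\end{equation}
in the sense of distributions. The right side is continuous and integrable. Hence $g\in\cC^2(I_i)$, the flux $a_ig'$ has finite limits at both ends of $I_i$, and $\cL^Yg=\lambda g-h$ on $I_i$ by \eqref{Eq:DivForm}.

Next take $\psi$ equal to $1$ near a vertex $O_j$ and to $0$ near the other vertices. Integrating \eqref{Eq:GraphWeak} by parts and using \eqref{Eq:ODE} leaves
\begin{equation}\label{Eq:Flux}
\sum_{k:\,I_k\sim O_j}\pm\,(a_kg')(O_j)=0 .
\end{equation}
If $O_j$ is interior, Lemma \ref{L:Vertex} shows that $a_k$ tends to $(2Z)^{-1}e^{-U(O_j)/\beta}b_{jk}>0$. So the limits $D_kg(O_j)$ exist, and \eqref{Eq:Flux} is the gluing condition \eqref{Eq:Gluing}.

If $O_j$ is exterior, with edge $I_k$ and extremum $x_j$, then $a_kg'$ and $a_k$ both tend to $0$ at $O_j$, by \eqref{Eq:Flux} and Lemma \ref{L:Vertex}(ii). Also $\widehat{\cL_0U}$ tends to $\beta\Delta U(x_j)$, which is nonzero because the Hessian is definite. For $z$ near $U(O_j)$, Cauchy's mean value theorem, \eqref{Eq:DivForm} and \eqref{Eq:ODE} give an intermediate point $\zeta$ such that
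\begin{equation}\label{Eq:Exterior}
g'(z)=\frac{(a_kg')(z)}{a_k(z)}=\frac{(\lambda g-h)(\zeta)}{\widehat{\cL_0U}(\zeta)} .
\end{equation}
Thus $g'$ is bounded near $O_j$, and $g$ extends continuously to $O_j$.

So $g$ and $\cL^Yg=\lambda g-h$ are continuous on $\Gamma$, and $g\in\cD$. By \eqref{Eq:Dynkin}, $g=G_\lambda h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Resolvent}]
Let $h\in\cT$. Lemma \ref{L:Identify} and \eqref{Eq:Limit} with $v=1$ give $\lambda\int G_\lambda h\,d\mu=\int h\,d\mu$ for all $\lambda>0$. By uniqueness of Laplace transforms, the continuous function $t\mapsto\EE_\mu h(Y_t)$ is constant. Hence $\mu$ is invariant, and by Jensen's inequality $\lambda G_\lambda$ is a contraction on $L^2(\mu)$. Lemma \ref{L:Identify} therefore extends by density to all $h\in L^2(\mu)$.

Now let $f\in L^2(\pi)$. By Lemma \ref{L:Kernel}, every $v\in\cK$ is a function of $Q$, so $\langle f,v\rangle=\langle\widehat f\circ Q,v\rangle$. Thus $R_\lambda f=R_\lambda(\widehat f\circ Q)=(G_\lambda\widehat f\,)\circ Q$, and Lemma \ref{L:Weak} finishes the proof.
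\end{proof}

The next two remarks complete the comparison with \cite{RS}. They are not used in Section \ref{S:Variance}.

\begin{remark}
In \cite{RS}, the surface integrals are weighted by an invariant density $m$ of the fast motion. We have taken $m=1$, which is invariant since $\dv C=0$. Any other positive choice, such as $|\nabla U|/|C|$ when $d=2$ and $\kappa=0$, is constant on each $d_i(z)$ by ergodicity, so it cancels from $\widehat f$ and $\cL^Y$. By continuity and Lemma \ref{L:Vertex}(i), it takes a single value on the regular points over an interior vertex, so it only multiplies \eqref{Eq:Gluing} by a constant. The process $Y$ is unchanged.
\end{remark}

\begin{remark}
The measure $\mu$ is the only invariant probability of $Y$. Indeed, fix $h\in\cT$ and let $g=G_\lambda h$ with $\lambda\leq1$. By \eqref{Eq:Limit} we have $\int_{I_i}a_i(g')^2dz\leq\|h\|_\infty^2/\lambda$, and by \eqref{Eq:ODE} the oscillation of $a_ig'$ is at most $2\|h\|_\infty$. So $\sup|a_ig'|=O(\lambda^{-1/2})$. Away from the exterior vertices $a_i$ is bounded below, and near them \eqref{Eq:Exterior} applies. Hence $\sup|\lambda g'|=O(\lambda^{1/2})$, and $\lambda G_\lambda h\to\int h\,d\mu$ uniformly as $\lambda\downarrow0$. Integrating against an invariant probability $\nu$ gives $\int h\,d\nu=\int h\,d\mu$.
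\end{remark}

\section{Limiting behavior of the asymptotic variance}\label{S:Variance}

It remains to pass from $\lambda>0$ to $\lambda=0$.

\begin{proof}[Proof of Theorem \ref{T:Variance}]
Consider the covariances
\[
c_\epsilon(t)=\langle f,P^\epsilon_tf\rangle,\qquad c(t)=\EE_\mu\big[\widehat f(Y_0)\widehat f(Y_t)\big].
\]
The function $c$ is bounded because $\mu$ is invariant. By Theorem \ref{T:Resolvent}, for every $\lambda>0$,
\begin{equation}\label{Eq:Laplace}
\int_0^\infty e^{-\lambda t}c_\epsilon(t)\,dt=\langle f,R^\epsilon_\lambda f\rangle\longrightarrow\int_\Gamma\widehat f\,G_\lambda\widehat f\,d\mu=\int_0^\infty e^{-\lambda t}c(t)\,dt .
\end{equation}

The Poincar\'e inequality on $E$ provides $\rho>0$ such that $\cE(v,v)\geq\rho\|v\|^2$ whenever $\bar v=0$. By \eqref{Eq:Form}, $\langle\cL_\epsilon v,v\rangle\leq-\rho\|v\|^2$ for all such $v\in H^2(E)$. Gronwall's lemma and density give $\|P^\epsilon_tf\|\leq e^{-\rho t}\|f\|$ for every $\epsilon$.

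The functions $e^{\rho t}c_\epsilon(t)$ are therefore bounded in $L^\infty(0,\infty)$. Test them against $e^{-(\lambda+\rho)t}$. By \eqref{Eq:Laplace} and uniqueness of Laplace transforms, each of their weak-$*$ limit points as $\epsilon\downarrow0$ equals $e^{\rho t}c(t)$. So the whole family converges weak-$*$ to $e^{\rho t}c(t)$, and $|c(t)|\leq e^{-\rho t}\|f\|^2$ a.e. Testing against $e^{-\rho t}$ now gives
\[
\sigma_f^2(\epsilon)=2\int_0^\infty c_\epsilon(t)\,dt\longrightarrow2\int_0^\infty c(t)\,dt .
\]
This is the first equality in \eqref{Eq:Main}. By stationarity, the expression under the limit in \eqref{Eq:Main} equals $2\int_0^t(1-s/t)c(s)\,ds$, and the second equality follows by dominated convergence.
\end{proof}

We close by justifying Remark \ref{R:HNW}. Completing the square in \eqref{Eq:Limit} gives
\[
\int_0^\infty e^{-\lambda t}c(t)\,dt=\langle f,R_\lambda f\rangle=\max_{v\in\cK}\big\{2\langle f,v\rangle-\lambda\|v\|^2-\cE(v,v)\big\}.
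\]
The right side increases as $\lambda\downarrow0$, so
\begin{equation}\label{Eq:Variational}
\sigma_f^2(0)=2\sup_{v\in\cK}\big\{2\langle f,v\rangle-\cE(v,v)\big\}.
\end{equation}
Since $\bar f=0$, we may restrict the supremum to $\bar v=0$. Let $\kappa=0$, and let $S=(-\cL_0)^{1/2}$ on functions of mean zero. Then $w=Sv$ ranges over the kernel of $S^{-1}(C\cdot\nabla)S^{-1}$, and the expression in braces is $2\langle S^{-1}f,w\rangle-\|w\|^2$. If $P$ is the orthogonal projection onto that kernel, \eqref{Eq:Variational} becomes $\sigma_f^2(0)=2\|PS^{-1}f\|^2$. This is the formula of \cite{HNW}.

\end{document}
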